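# Learning Sat-$k$-DNF formulas by splicing examples

Claude

*Autonomous unpublished manuscript*

#### Abstract

We give a short proof of the theorem of Bergadano, Catalano and Varricchio that Sat-$k$-DNF formulas are PAC learnable with membership queries under every distribution. The learner draws one sample, queries the words obtained by splicing two examples, and stores the answers. To classify a new word it solves one linear system modulo 2. Correctness follows from a telescoping sum. No automaton is built, no counterexample is analysed, and all the queries are asked in a single batch. The same argument applies to $k$-ambiguous automata, to $k$-reversal-bounded two-way automata and to decision trees.

## 1 Introduction

DNF formulas have been learned from membership queries by quite different methods. Jackson [13] used Fourier analysis to learn all of them under the uniform distribution. Bshouty [7] used the monotone theory to learn decision trees under any distribution. Bergadano, Catalano and Varricchio [4] considered Sat-$k$-DNF, the formulas in which no assignment satisfies more than $k$ terms. By a reduction to the learning of multiplicity automata [5], they showed that for fixed $k$ the following are PAC learnable with membership queries under any distribution:

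1. Sat-$k$-DNF formulas, and in particular decision trees;
2. $k$-ambiguous automata and $k$-reversal-bounded two-way automata.

The simplest earlier proof known to us is that of Beimel, Bergadano, Bshouty, Kushilevitz and Varricchio [3]. Later treatments of the underlying algorithm are in [6, 14]. That algorithm maintains a nonsingular submatrix of the Hankel matrix and computes the transitions of an automaton from it. One has to extract a new row and a new column from each counterexample, prove that the enlarged matrix is nonsingular, and finally replace equivalence queries by sampling.

In this paper we remove all these steps. We predict the label of a word $x$ as the sum modulo 2 of the labels of an odd set $C$ of examples. The set is chosen so that the letters of its members can be replaced by those of $x$, one position at a time, without changing the sum. This condition is linear, and it can be tested with suffixes of examples in place of the suffixes of $x$. Sections 2, 3 and 6 contain the whole proof for Sat-$k$-DNF and use no earlier learning theorem. The queries depend only on the unlabelled sample; we know of no earlier distribution-free learner for Sat-$k$-DNF with this property. We do not claim better running times. As in [3, 4], the hypothesis is not itself a DNF formula.

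Several ingredients are borrowed. The use of rank comes from [3, 5], and identity (2) below is inclusion-exclusion. Lemma 2 is the standard fact behind learning a subspace from examples (see [11]). The telescoping sum is related to the analysis of counterexamples in [15] and [14, Section 4.3]. There an automaton supplies new coefficients at each position, whereas here one set $C$ serves all positions, which is what makes the automaton unnecessary. Prefixes and suffixes of random examples are used in spectral learning [2], and coefficients are found by linear programming, at generation time, in [10]. Under the uniform distribution, nonadaptive learners for DNF were given by Feldman [8] and by Gheorghiu [9], who also recombines sampled blocks and argues one block at a time.

## 2 Preliminaries

Let $A$ be a finite alphabet and $n\ge1$. For $x\in A^n$ we write $x_{\le i}=x_1\cdots x_i$, $x_{<i}=x_1\cdots x_{i-1}$ and $x_{>i}=x_{i+1}\cdots x_n$. Truth values are regarded as elements of the field $\mathbb Z_2$, and their sums are taken there. We write $[P]$ for the truth value of $P$.

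A learner for a target $f:A^n\to\mathbb Z_2$ receives $\epsilon,\delta\in(0,1)$ and a bound on the size of the target. (The remark in Section 3 dispenses with this bound.) It may draw independent labelled examples from an unknown distribution $D$, and it may ask for the value of $f$ at any word, which is a *membership query*. It outputs a hypothesis $h$ that can be evaluated in polynomial time without further queries. A class is *PAC learnable with membership queries* if, for every target in the class and every $D$, the learner achieves
$$\Pr_{x\sim D}\big(h(x)\ne f(x)\big)\le\epsilon$$
with probability at least $1-\delta$, in time polynomial in $n$, $|A|$, the size, $1/\epsilon$ and $1/\delta$. As in [4], $k$ is a fixed positive integer.

We say that $f$ has *rank at most* $r$ if there are maps $\lambda,\gamma$ from words to $\mathbb Z_2^r$ such that
$$f(uv)=\lambda(u)\cdot\gamma(v)\qquad\text{whenever } uv\in A^n. \tag{1}$$
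These maps appear only in the analysis.

Let $R,B$ be subsets of a set $Q$ of $m$ elements, with $|R\cap B|\le k$. A finite set is nonempty exactly when it has an odd number of nonempty subsets. Therefore
$$[R\cap B\ne\emptyset]=\sum_{J\subseteq Q,\ 1\le|J|\le k}[J\subseteq R]\,[J\subseteq B]. \tag{2}$$
The right side is the scalar product of a vector depending only on $R$ and a vector depending only on $B$, in dimension at most $m^k$.

## 3 Learning by splicing

Let $f:A^n\to\mathbb Z_2$ have rank at most $r$. The learner draws a set $S$ of examples, and queries and stores the values
$$f(s_{<i}\,a\,t_{>i}),\qquad s,t\in S,\quad a\in A,\quad 1\le i\le n.$$

**Definition 1** *A set $C\subseteq S$ is a* proxy *for $x\in A^n$ if $|C|$ is odd and, for all $t\in S$ and $1\le i\le n$,*
$$\sum_{s\in C}f(s_{<i}\,s_i\,t_{>i})=\sum_{s\in C}f(s_{<i}\,x_i\,t_{>i}). \tag{3}$$

These are $n|S|+1$ linear equations in the characteristic vector of $C$, and every value of $f$ in them has been stored. On input $x$, the hypothesis looks for a proxy $C$ by Gaussian elimination and returns
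$$h_S(x)=\sum_{s\in C}f(s).$$
If there is no proxy it returns 0. This completes the description of the algorithm.

For the analysis, put $d=2(n+1)r+1$ and
$$\Phi(x)=\big(1,\ \lambda(x_{\le0}),\dots,\lambda(x_{\le n}),\ \gamma(x_{>0}),\dots,\gamma(x_{>n})\big)\in\mathbb Z_2^d .$$

**Lemma 1** *If $\Phi(x)$ lies in the span of $\Phi(S)$, then $h_S(x)=f(x)$.*

*Proof.* Write $\Phi(x)=\sum_{y\in X}\Phi(y)$ with $X\subseteq S$. The first coordinate shows that $|X|$ is odd. By (1), the other coordinates give
$$\sum_{y\in X}f(y_{\le i}\,v)=f(x_{\le i}\,v),\qquad\quad \sum_{y\in X}f(u\,y_{>i})=f(u\,x_{>i})$$
for all $0\le i\le n$, $u\in A^i$ and $v\in A^{n-i}$.

By the first identity, used at $i$ and at $i-1$, both sides of (3) equal $f(x_{\le i}t_{>i})$ when $C=X$. So a proxy exists.

Now let $C$ be any proxy, and add the equations (3) over $t\in X$. By the second identity,
$$\sum_{s\in C}f(s_{<i}\,s_i\,x_{>i})=\sum_{s\in C}f(s_{<i}\,x_i\,x_{>i}).$$
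Thus $\sum_{s\in C}f(s_{\le i}\,x_{>i})$ has the same value for all $0\le i\le n$. At $i=n$ it is $\sum_{s\in C}f(s)$, and at $i=0$ it is $|C|f(x)=f(x)$. ∎

**Lemma 2** *Let $S$ be obtained from $N\ge 2(d+\ln(1/\delta))/\epsilon$ independent draws from $D$. With probability at least $1-\delta$, the words $x$ with $\Phi(x)$ outside the span of $\Phi(S)$ have total probability at most $\epsilon$.*

*Proof.* Let $V_j$ be the span after $j$ draws. Put $Y_j=2^{-\dim V_j}$ if $\Pr_{x\sim D}(\Phi(x)\notin V_j)>\epsilon$, and $Y_j=0$ otherwise. The sequence $Y_j$ never increases. While it is positive, the next draw enlarges the span, and so at least halves $Y_j$, with probability greater than $\epsilon$. Hence $\mathbb E\,Y_N\le(1-\epsilon/2)^N$. A positive $Y_N$ is at least $2^{-d}$, so $\Pr(Y_N>0)\le2^de^{-\epsilon N/2}\le\delta$. ∎

The two lemmas together give the following.

**Theorem 1** *Functions $A^n\to\mathbb Z_2$ of rank at most $r$, where $r\ge1$ is taken as the size, are PAC learnable with membership queries. It suffices to draw $N=O((nr+\log(1/\delta))/\epsilon)$ examples and to ask one batch of at most $|A|nN^2$ queries.*

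*Remark.* Lemma 1 also gives exact learning from membership and equivalence queries. Start with $S=\emptyset$, propose $h_S$, add the counterexample to $S$, and repeat. Each counterexample enlarges the span, so there are at most $d$ of them. Following [1], one may replace the $j$-th equivalence query by a test on $\lceil\epsilon^{-1}\ln(2^j/\delta)\rceil$ fresh examples. A hypothesis with error above $\epsilon$ passes this test with probability at most $\delta2^{-j}$. The result is an adaptive PAC learner that needs no bound on $r$.

## 4 $k$-ambiguous automata

We first pass from words of one length to languages. Suppose that the characteristic function of $L\subseteq A^*$ factors as in (1) for all $u,v\in A^*$, and that examples have length at most $n$. Pad them to length $n$ with a new letter $\#$. For $w\in(A\cup\{\#\})^n$, let $f(w)=1$ if $w$ belongs to $L$ after every $\#$ is erased. Erasing commutes with concatenation, so $f$ has rank at most $r$. Each value of $f$ costs one membership query to $L$, and Theorem 1 applies.

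If no length bound is given, choose $n$ to be the greatest length among $\lceil\epsilon^{-1}\ln(1/\delta)\rceil$ preliminary examples, and at least 1. Except with probability $\delta$, one of them reaches the least $\ell$ with $\Pr(|x|>\ell)\le\epsilon$. Then learn as above, replacing any example longer than $n$ by the empty word. This at most doubles $\epsilon$ and $\delta$, and the time is polynomial in the length of the longest example drawn.

Now let $M$ be a nondeterministic automaton with a set $Q$ of $m$ states. Assume that it is *$k$-ambiguous*, meaning that no word labels more than $k$ accepting paths. Let $R(u)$ be the set of states that can be reached from an initial state by reading $u$. Let $B(v)$ be the set of states from which $v$ can lead to a final state.

The word $uv$ is accepted exactly when $R(u)\cap B(v)\ne\emptyset$. Different states in this intersection give different accepting paths for $uv$, so it has at most $k$ elements. By (2) the rank is at most $m^k$, and we obtain:

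**Theorem 2** *For fixed $k$, membership queries suffice to PAC learn $k$-ambiguous automata under every distribution.*

## 5 Two-way finite automata

Let $M$ be a deterministic two-way automaton with $m$ states, whose head reverses direction at most $k$ times. As in [12], it starts on the first letter and accepts by leaving the right end of the input in a final state. As in [4], we use crossing sequences.

In an accepting computation on $uv$, list the states $\sigma=(\sigma_1,\dots,\sigma_l)$ entered on crossing the boundary between $u$ and $v$. The length $l$ is odd. A reversal separates any two consecutive crossings, so $l\le k+1$. For each sequence of states $\sigma$ of such a length, define two bits.

- $\lambda(u)_\sigma=1$ if the computation on $u$ first leaves $u$ on the right in state $\sigma_1$ and, for each even $j<l$, the computation started in state $\sigma_j$ on the last letter of $u$ first leaves $u$ on the right in state $\sigma_{j+1}$.
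- $\gamma(v)_\sigma=1$ if, for each odd $j$, the computation started in state $\sigma_j$ on the first letter of $v$ first leaves $v$ on the left in state $\sigma_{j+1}$ when $j<l$, and on the right in a final state when $j=l$.

For empty $u$, the first condition means that $\sigma$ consists of the initial state alone. For empty $v$, the second means that $\sigma$ consists of one final state.

Joining the partial computations shows that $\lambda(u)_\sigma\gamma(v)_\sigma=1$ exactly when $M$ accepts $uv$ with crossing sequence $\sigma$. By determinism, this holds for one $\sigma$ if $uv$ is accepted and for none otherwise. So (1) holds with $r\le(m+1)^{k+1}$, and padding as in Section 4 gives:

**Theorem 3** *For fixed $k$, membership queries suffice to PAC learn $k$-reversal-bounded deterministic two-way automata under every distribution.*

## 6 Sat-$k$-DNF

Let $f$ be a Sat-$k$-DNF formula in $n$ variables, and let $Q$ be the set of its $m$ terms. For an assignment $u$ to the first $i$ variables, let $R(u)$ be the set of terms in which $u$ falsifies no literal. Define $B(v)$ in the same way for an assignment $v$ to the last $n-i$ variables.

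The terms satisfied by $uv$ are those in $R(u)\cap B(v)$. Hence this set has at most $k$ elements, and it is nonempty exactly when $f(uv)=1$. By (2), $f$ has rank at most $m^k$. Theorem 1 now yields the main result.

**Theorem 4** *For fixed $k$, Sat-$k$-DNF formulas are PAC learnable with membership queries under every distribution. For $n$ variables and at most $m$ terms, it suffices to draw $N=O((nm^k+\log(1/\delta))/\epsilon)$ examples and to ask one batch of at most $2nN^2$ queries.*

## 7 Decision trees

For each accepting leaf of a decision tree, take the conjunction of the tests on the path to that leaf. The tree computes the disjunction of these terms. An assignment reaches only one leaf, so this is a Sat-1-DNF formula with no more terms than the tree has leaves. The case $k=1$ of Theorem 4 therefore gives:

**Theorem 5** *Decision trees are PAC learnable under every distribution with a single batch of membership queries.*
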